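\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\newcommand{\mR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mcN}{\mathcal N}
\newcommand{\sfG}{\mathsf G}
\newcommand{\sfW}{\mathsf W}
\newcommand{\sfK}{\mathsf K}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\dist}{\mathsf d}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\title{Covariance Controls the Marginals of\\ Large Log-Concave Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

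\begin{document}
\maketitle

\begin{abstract}
Localized methods for spatial models rely on small local errors in the score producing small errors in every marginal, whatever the dimension. Existing guarantees of this kind need pointwise Hessian bounds or a logarithmic Sobolev inequality. We show that for graphical models with convex factors, on graphs of polynomial growth, the covariance matrix alone decides the matter. Once the unit of length is fixed, a dimension-independent marginal inequality holds, for all approximations with bounded moments, if and only if the covariance is bounded in operator norm. The constant is polynomial in this norm. No smoothness, strong convexity or weak coupling is assumed, so total variation priors, exponential tails and hard constraints are allowed. The same covariance bound gives stretched-exponential decay of correlations and loss of memory of boundary conditions. The proof adds a small bounded noise to every variable and then removes it. Isoperimetry makes the first operation contract divergences, and convexity makes the second one local.
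\end{abstract}

\noindent\textbf{Keywords:} Functional inequality, log-concave distributions, graphical models, spatial mixing

\medskip
\noindent\textbf{Mathematics Subject Classification:} 60E15, 60K35, 62H22, 52A23

\section{Introduction}

In imaging, spatial statistics and data assimilation, a distribution on a very large number of variables is usually consulted a few variables at a time. The distribution used in computation is rarely the intended one, because it has been smoothed, truncated or learned from data. Each modification causes a small error at every site, and the error of the joint distribution grows with the dimension. One would like to know when the error of each marginal stays small nonetheless.

We answer this question for graphical models built from convex factors. The criterion turns out to be the same as for Gaussian fields.

\subsection{Marginal inequalities and the condition number}

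Let $\sfG$ be a graph on $[d]=\{1,\dots,d\}$ with path distance $\dist$. For $A\subseteq[d]$ put $A^{(r)}=\{j:\dist(j,A)\le r\}$, and let $\mcN(j)=\{j\}^{(1)}$. As in \cite{CLT}, the graph is \emph{$(S,\nu)$-local} if $|\{j\}^{(r)}|\le 1+Sr^\nu$ for all $j$ and $r$. We write $\pi_A$ for the marginal of a density $\pi$ on $A$, and $\|\cdot\|$ for the Euclidean and operator norms.

Cui, Liu and Tong \cite[Theorems 1 and 4]{CLT} proved the following by Stein's method. If $\pi\propto e^{-U}$ is Markov on an $(S,\nu)$-local graph and $mI\preceq\nabla^2U\preceq M_0I$ everywhere, then any other density $\pi'$ satisfies
\begin{equation}\label{eq:CLT}
 \max_i\sfW_1(\pi_i,\pi_i')\le\delta\,\max_j\|\partial_j\log\pi'-\partial_j\log\pi\|_{L^1(\pi')},
 \qquad \delta=\frac{S\nu!}{m}\Big(\frac{M_0}{m}\Big)^{\nu}.
\end{equation}
Both Hessian bounds are essential to the argument. The lower bound makes the Langevin dynamics contract, and the upper bound limits the speed at which a perturbation crosses the graph. A total variation prior or a linear constraint makes $M_0$ infinite, and an exponential tail makes $m$ zero.

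For a Gaussian, $M_0/m$ is the condition number of the covariance. As \cite{CLT} point out, it then plays the role that it has in the theorem of Demko, Moss and Smith \cite{DMS} on inverses of banded matrices. In general the covariance is a much weaker piece of information than the Hessian, and it is the piece that cannot be dispensed with.

\begin{prop}\label{prop:nec}
Let $\pi$ be log-concave with covariance $\Sigma$. Suppose that $\max_i\sfW_1(\pi_i,\pi_i')\le\delta\|\theta\|_\infty$ for $\pi'\propto e^{\theta\cdot x}\pi$ and all sufficiently small $\theta$. Then $\|\Sigma\|\le\max_i\sum_j|\Sigma_{ij}|\le\delta$.
\end{prop}

\begin{proof}
For $\theta_j=t\sign\Sigma_{ij}$, the mean of $X_i$ moves by $t\sum_j|\Sigma_{ij}|+o(t)$.
\end{proof}

The score error of such a tilt is exactly $\|\theta\|_\infty$. Our aim is a converse that covers arbitrary nonlinear perturbations.

\subsection{Roadmap: controlling marginal errors using the covariance}

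\begin{defn}\label{def:model}
A probability density $\pi\propto e^{-U}$ on $\mR^d$ is a \textbf{convex graphical model} on $\sfG$ if $U$ is convex and
\begin{equation}\label{eq:model}
 U(x)=\sum_cU_c(x_c)-\frac M2\|x\|^2,
\end{equation}
where $c$ runs over the cliques of $\sfG$, each $U_c:\mR^c\to\mR$ is convex, and $M\ge0$. Let $\bar x$ and $\Sigma$ be the mean and covariance of $\pi$. For $\kappa\ge2$, the model is \textbf{$\kappa$-conditioned} if
\begin{equation}\label{eq:cond}
 \max_j\E_\pi|\partial_jU|\le1,\qquad\Sigma\preceq\kappa I,\qquad M\le\kappa .
\end{equation}
\end{defn}

The main case is $M=0$. The parameter $M$ is there to admit smooth factors that are not individually convex. The first condition in \eqref{eq:cond} only fixes the unit of length, since $\E_\pi|\partial_jU|$ is always finite.

Our main result, Theorem~\ref{thm:main}, states that a $\kappa$-conditioned model on an $(S,\nu)$-local graph satisfies
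\begin{equation}\label{eq:intro}
 \max_i\sfW_1(\pi_i,\pi_i')\le(\kappa\beta)^C\max_j\|\partial_j\log\pi'-\partial_j\log\pi\|_{L^2(\pi')},
 \qquad\beta=1+\max_j\|X_j-\bar x_j\|_{L^p(\pi')},
\end{equation}
where $C$ and $p$ depend only on $S$ and $\nu$. The density $\pi'$ need not be log-concave or Markov. The bound also holds in total variation and for marginals on several sites. In this generality the factor $\beta$ cannot be removed, and $L^2$ cannot be replaced by $L^1$ (Remark~\ref{rem:sharp}).

There are two obstacles. Without an upper Hessian bound, the usual estimate on the speed of propagation is lost. In addition, the hypothesis concerns the single measure $\pi$, whereas $\pi'$ is typically almost singular to $\pi$. We have to control boundary conditions that are exponentially unlikely under $\pi$, with no assumption on the conditional laws that they produce.

Section~\ref{sec:ex} gives examples and a priori estimates. Section~\ref{sec:noise} deals with the two obstacles, proving decay of correlations (Theorem~\ref{thm:decay}) and insensitivity to boundary conditions (Theorem~\ref{thm:bdry}). Section~\ref{sec:main} contains the marginal inequality, and Section~\ref{sec:tv} applies it to total variation priors. The longer proofs are in the appendices.

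\subsection{Related work}

Decay of correlations under two-sided Hessian bounds goes back to Helffer and Sj\"ostrand \cite{HS}. Two-sided bounds also underlie \eqref{eq:CLT} and the delocalization of Langevin bias in \cite{CCNW}. The second class of models treated in \cite{CLT}, which comes from \cite{FLDT}, has a diagonally dominant Hessian. Lacker and Zhou \cite{LZ} control marginal bias without convexity, assuming a Lipschitz score, a logarithmic Sobolev inequality and transport inequalities for conditional laws. Each of these three assumptions can fail under Definition~\ref{def:model}. The classical equivalences between mixing and functional inequalities \cite{SZ,Yo,HM} concern smooth interactions, with hypotheses that are uniform over boundary conditions.

Arnese and Lacker \cite{AL} recently showed, under a covariance bound alone and with no graph, that \emph{most} coordinate marginals of a log-concave measure are nearly products. We control \emph{every} marginal under perturbation. Our result is in the spirit of the Kannan--Lov\'asz--Simonovits conjecture \cite{KLS}, whose recent resolution is reported in \cite{AL}. We need only Klartag's earlier logarithmic bound \cite{Kl}, because we apply it in windows of controlled size.

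The proof borrows several ideas. Adding and removing noise is the basic step of the proximal sampler \cite{LST}, whose contraction under a Poincar\'e inequality is proved in \cite{CCSW} for Gaussian noise. Local reversibility of noise is used to define phases in \cite{SH,HLZG}, where it is derived from an assumed decay of conditional mutual information. Here we derive it from convexity, by disagreement percolation \cite{BM}. Lemma~\ref{lem:tilt} uses Eldan's stochastic localization \cite{El} in the manner of Lee and Vempala \cite{LeeV}. Lemma~\ref{lem:cold} is a version for sets of the interpolation argument of Otto and Villani \cite{OV}.

\section{Examples of convex graphical models and a priori estimates}\label{sec:ex}

Throughout, $\sfG$ is $(S,\nu)$-local, and $C$ denotes constants that depend only on $S$ and $\nu$ and may change from line to line. Variables are scalar. Blocks of bounded size are covered by replacing each vertex with a clique. We may assume that $\sfG$ is connected, since joining its components along a path only changes $S$ and raises $\nu$ by one.

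\subsection{Examples}

\begin{exmp}[Well-conditioned covariance]\label{ex:cov}
Let $U=\sum_cU_c$ with arbitrary convex factors, and suppose that $I\preceq\Sigma\preceq\kappa I$. We have $\partial_jU=-\partial_j\log\pi_{\mcN(j)}$, and this marginal has at most $S+1$ variables. Lemma~\ref{lem:bv}(c) gives $\E|\partial_jU|\le C$, so the model is $C\kappa$-conditioned after rescaling. One instance is the sparsity prior $U(x)=\|Hx\|_1$, where $H$ is square and well conditioned and its rows are supported on cliques.
\end{exmp}

\begin{exmp}[Two-sided Hessian bounds]
Let $U$ be as in \eqref{eq:CLT}. Its canonical clique potentials $\sum_{a\subseteq c}(-1)^{|c\setminus a|}U(x_a,0)$ have Hessians of norm at most $2^{|c|}M_0$. Adding quadratic terms to them gives \eqref{eq:model} with $M=CM_0$. Moreover $\Sigma\preceq m^{-1}I$ and $\E(\partial_jU)^2=\E\,\partial_{jj}^2U\le M_0$. After rescaling, the model is $(CM_0/m)$-conditioned.
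\end{exmp}

\subsection{Tame configurations}

From here to the end of Section~\ref{sec:noise}, $\pi$ is $\kappa$-conditioned and $\bar x=0$.

\begin{lem}\label{lem:form}
There is $\rho\in(0,1]$, depending only on $S$, such that
\[
 U(x)=U(0)+\xi\cdot x-\frac M2\|x\|^2+\sum_cD_c(x_c),
\]
where $\|\xi\|_\infty\le C$, each $D_c$ is convex and nonnegative, and $D_c\le C\kappa$ on $[-\rho,\rho]^c$.
\end{lem}

We work at an accuracy set by an integer $k\ge\kappa^C$, where the exponent is taken large enough for each statement. Put
\[
 R=k^2,\qquad L=k^4,\qquad Q_A=[-R,R]^A .
\]
A set of vertices is \emph{small} if it has at most $e^k$ elements. Log-concave variables have exponential tails, so
\begin{equation}\label{eq:tail}
 \pi(X_B\notin Q_B)\le e^{-9k}\quad\text{for small }B.
\end{equation}
For $\Lambda\subseteq[d]$, let $\pi^{\Lambda,x}$ be the density on $Q_\Lambda$ proportional to $e^{-U(\cdot,\,x_{\Lambda^c})}$. It depends on $x$ only through the sites of $\Lambda^{(1)}\setminus\Lambda$. For a density $q$, we write $\|\partial_jq\|_1$ for the total mass of its distributional derivative, including jumps at the boundary of its support. This quantity does not increase under marginalization.

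\begin{defn}
A configuration $x$ is \textbf{tame} on $A$ if $x_A\in Q_A$ and $D_c(x_c+u)\le e^{3k}$ for all cliques $c\subseteq A$ and all $\|u\|_\infty\le e^{-3k}$.
\end{defn}

This is a weak requirement. It allows exponentially large energies and exponentially small distances to a steep wall. The mean $x=0$ is tame.

The next lemma takes the place of an upper Hessian bound. It shows that, on average, forces are polynomial in $k$.

\begin{lem}\label{lem:virial}
There is $C_0=C_0(S,\nu)$ such that, with $P=k^{C_0}$,
\begin{equation}\label{eq:P}
 \|\partial_iq\|_1\le P,\qquad\E_qD_c\le P\quad\text{for all cliques }c\ni i,
\end{equation}
in each of the following situations.
\begin{itemize}
\item[(a)] $r\ge4L$, the set $J^{(2r)}$ is small, $x$ is tame on $J^{(2r)}$, $q=\pi^{J^{(r)},x}$, and $i\in J^{(r/2)}$.
\item[(b)] $i\in B$, and $q\propto e^{g-U}$ on the box $\Omega_B=\{x:|x_j|\le R+\dist(j,B)^{1/2}\text{ for all }j\}$, where $g$ is Lipschitz on this box and $\max_j\E_q|\partial_jg|\le1$.
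\end{itemize}
\end{lem}

\begin{lem}\label{lem:tame}
\textup{(a)} Let $A$ be small, and let $X\sim q$ satisfy $X_A\in Q_A$ and \eqref{eq:P} for all $i\in A$. Then $X$ is tame on $A$ with probability at least $1-k^Ce^{-2k}$.

\textup{(b)} If $x$ is tame on $A^{(L)}$, there is $z\in[-R,R]^d$ with $z=x$ on $A$ and $z_j=0$ for $\dist(j,A)\ge L-1$, such that $D_c(z_c+u)\le e^{3k}$ for all cliques $c$ and all $\|u\|_\infty\le e^{-3k}/2$.
\end{lem}

\noindent The proofs are given in Appendix~\ref{app:apriori}.

\section{Locality via noising and denoising}\label{sec:noise}

Fix a small set $B_*$, and let $\mu$ be $\pi_{B_*}$ conditioned on $Q_{B_*}$. For $B\subseteq B_*$, write $B^\circ=\{j:\mcN(j)\subseteq B\}$.

\begin{defn}
Let $q$ be a probability density on $Q_B$.
\begin{itemize}
\item It is \textbf{compatible} if its conditional law on $B^\circ$, given $x_{B\setminus B^\circ}$, is $\pi^{B^\circ,x}$.
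\item It is \textbf{regular} if it is compatible and $q\le2q_0$ for some compatible log-concave density $q_0$ with $\max_{j\in B}\|\partial_jq_0\|_1\le P$.
\item It is \textbf{$(h,\epsilon)$-dominated} if $q(E)\le e^h\mu_B(E)+\epsilon$ for all Borel sets $E$.
\end{itemize}
\end{defn}

All three properties pass to marginals. The density $\mu$ is compatible and log-concave, and its covariance is at most $2\kappa I$. By \eqref{eq:unimodal} it satisfies $\|\partial_j\mu\|_1\le2$.

\subsection{Local denoising and decay of correlations}

For $\eta>0$ and $\sigma=\eta/k$, let $Z$ have independent coordinates with density proportional to
\[
 e^{-z^2/(2\sigma^2)}\,\big(\min\{1,\,2-2|z|/\eta\}\big)^2,\qquad|z|<\eta .
\]
For $A\subseteq B\subseteq B_*$, define a Markov kernel $\sfK$ from $Q_B$ to $Q_A$ as follows. Given $x$, draw $Y=x+Z$, and then draw $X_A$ from its posterior law given $Y$, computed with the prior $\mu_B$. By construction $\mu_B\sfK=\mu_A$. The key observation is that this denoiser also works for priors that are far from $\mu_B$.

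\begin{lem}\label{lem:denoise}
There is $C_1=C_1(S,\nu)$ such that the following holds for $\eta=k^{-C_1}$. If $A^{(k+1)}\subseteq B$ and $q$ is regular on $Q_B$, then $\TV(q\sfK,q_A)\le e^{-2k}$.
\end{lem}

We fix this $\eta$ from now on. Discarding a boundary layer of width $k+1$ is thus almost the same as applying $\sfK$, and $\sfK$ contracts the $\chi^2$-divergence because it adds noise. Iterating gives the next two results.

\begin{lem}\label{lem:warm}
Let $h\ge0$, $\epsilon\le1/2$, $t\ge(1+h)k^C$ and $J^{(t)}\subseteq B_*$. If $q$ is regular and $(h,\epsilon)$-dominated on $Q_{J^{(t)}}$, then $\TV(q_J,\mu_J)\le\epsilon+(1+h)k^Ce^{-2k}$.
\end{lem}

\begin{thm}\label{thm:decay}
Let $\pi$ be a $\kappa$-conditioned convex graphical model. Let $\alpha_J(r)$ be the supremum of $|\pi(E\cap F)-\pi(E)\pi(F)|$ over events $F$ determined by $X_J$ and events $E$ determined by the variables outside $J^{(r)}$. There is $a=a(S,\nu)>0$ such that
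\[
 \alpha_J(r)\le\exp(-r^a)\qquad\text{for all }r\ge(\kappa+\log|J|)^C .
\]
\end{thm}

\noindent The proofs are given in Appendix~\ref{app:decay}.

\subsection{From decay of correlations to atypical boundary conditions}

A boundary condition at distance $r$ can produce a value of $h$ much larger than $r$. Lemma~\ref{lem:warm} then runs out of room, because it lowers $h$ only linearly in the distance. Geometric decrease requires Gaussian concentration, which $\pi$ need not have. However, Theorem~\ref{thm:decay} shows that the covariance bound survives small perturbations at all sites at once. This yields Gaussian concentration inside the cube.

\begin{lem}\label{lem:tilt}
\textup{(a)} If $\|\theta\|_\infty\le\kappa^{-C}$, $0\le t\le\kappa^{-C}$ and $B\subseteq[d]$, then $\exp(\theta\cdot x-t\|x_B\|^2/2)\,\pi(x)$ is integrable, and its normalization has covariance at most $2\kappa I$.

\textup{(b)} For all $B\subseteq B_*$ and all densities $q$ on $Q_B$, we have $\sfW_2^2(q,\mu_B)\le Ck^4\,\KL(q\|\mu_B)$.
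\end{lem}

\begin{lem}\label{lem:cold}
There is $s=k^{-C}$ with the following property. If $A^{(k+1)}\subseteq B\subseteq B_*$, and $q$ is regular and $(h,\epsilon)$-dominated on $Q_B$ with $h\ge28k/s$, then $q_A$ is $\big((1-s/2)h,\ \epsilon+3e^{-2k}\big)$-dominated.
\end{lem}

\begin{thm}\label{thm:bdry}
There is an integer $b=b(S,\nu)$ such that the following holds. Let $\pi$ be a centered $\kappa$-conditioned convex graphical model, $k\ge\kappa^C$, $|J|\le e^{k/2}$ and $r=k^b$. For every $x$ that is tame on $J^{(2r)}$,
\[
 \TV\big(\pi_J^{J^{(r)},x},\,\pi_J\big)\le e^{-k}.
\]
\end{thm}

\noindent The proofs are given in Appendix~\ref{app:bdry}. In particular, a single-site marginal is reproduced to accuracy $\varepsilon$ by a log-concave density in $(\kappa+\log\varepsilon^{-1})^C$ variables.

\section{Error analysis for approximations of convex graphical models}\label{sec:main}

\begin{thm}\label{thm:main}
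There are constants $C$ and $p\ge2$, depending only on $S$ and $\nu$, with the following property. Let $\pi$ be a $\kappa$-conditioned convex graphical model on an $(S,\nu)$-local graph. Let $\pi'$ be any positive, locally Lipschitz probability density on $\mR^d$, and put
\[
 \varepsilon=\max_j\|\partial_j\log\pi'-\partial_j\log\pi\|_{L^2(\pi')},\qquad
 \beta=\beta(\pi')=1+\max_j\|X_j-\bar x_j\|_{L^p(\pi')} .
\]
Then for every nonempty $J\subseteq[d]$,
\begin{equation}\label{eq:main}
 \int\big(1+\|x_J-\bar x_J\|\big)\,|\pi_J-\pi'_J|\dd x_J\le(\kappa\beta|J|)^C\,\varepsilon .
\end{equation}
In particular, the same bound holds for $\sfW_1(\pi_J,\pi_J')$ and $\TV(\pi_J,\pi_J')$.
\end{thm}

\noindent The proof is given in Appendix~\ref{app:main}. Together with Proposition~\ref{prop:nec}, it identifies the models that satisfy a dimension-independent marginal inequality.

\begin{cor}
Let $\pi$ be a convex graphical model with $M=0$, in units where $\max_j\E|\partial_jU|\le1$. Let $\delta(\pi)$ be the least constant such that $\max_i\sfW_1(\pi_i,\pi_i')\le\delta(\pi)\varepsilon$ for all $\pi'$ as above with $\beta(\pi')\le2\beta(\pi)$. Then
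\[
 \|\Sigma\|\le\delta(\pi)\le(2+\|\Sigma\|)^C .
\]
\end{cor}

\begin{proof}
Small linear tilts are admissible, which gives the lower bound. For the upper bound, take $\kappa=2+\|\Sigma\|$ and use $\beta(\pi)\le C\sqrt\kappa$.
\end{proof}

\begin{rem}[The form of the inequality]\label{rem:sharp}
Under its stronger hypotheses, \eqref{eq:CLT} needs only $L^1$ errors and has no moment factor. Neither feature extends to our setting, even for $d=1$. Take $U(x)=\sqrt{1+x^2}$ and $\pi'=(1-t)\pi+t\pi(\cdot-\ell)$. Then $\sfW_1(\pi,\pi')\ge t\ell$. By convexity in $\pi'$, the score error is at most $2t$ in $L^1(\pi')$ and at most $2\sqrt t$ in $L^2(\pi')$. Letting $\ell\to\infty$ with $t$ fixed shows that $\beta$ is needed. Taking $t=\ell^{-p}$ keeps $\beta$ bounded and shows that $L^1$ errors do not suffice. In particular, this $\pi$ is not $\delta$-localized in the sense of \cite{CLT} for any $\delta$.

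Polynomial growth cannot be replaced by bounded degree either. Let $\mathsf A$ be the adjacency matrix of a complete $25$-ary tree. The Gaussian with precision $I-\mathsf A/20$ has condition number at most $3$, but the row of $\Sigma$ at the root has sum at least $(5/4)^{\text{depth}}$.
\end{rem}

\begin{rem}[Hard constraints]
Let $M=0$, allow the $U_c$ to be convex and lower semicontinuous with values in $(-\infty,\infty]$, and assume $I\preceq\Sigma\preceq\kappa I$. This includes uniform distributions on polytopes with local constraints. The Moreau envelopes of the $U_c$ are finite and convex, and they increase to $U_c$. Their sums are eventually coercive, so by dominated convergence the corresponding densities converge to $\pi$ in $L^1$ with any polynomial weight. Example~\ref{ex:cov} applies to them uniformly. Hence Theorem~\ref{thm:decay} holds for $\pi$. So does \eqref{eq:main}, for $\pi'\propto e^g\pi$ with $g$ bounded and Lipschitz and $\varepsilon=\max_j\|\partial_jg\|_{L^2(\pi')}$.
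\end{rem}

\section{Application: smoothing a total variation prior}\label{sec:tv}

Consider the posterior $\pi\propto e^{-U}$ with
\[
 U(x)=\tfrac12\|Hx-y\|^2+\lambda\sum_{\{j,l\}}|x_j-x_l|,\qquad mI\preceq H^\top H\preceq M_0I .
\]
The sum runs over a set of edges of $\sfG$, and the rows of $H$ are supported on cliques. Some rows may come from a Gaussian prior. Gradient-based samplers often smooth the absolute value, and \cite{FLDT} bound the resulting marginal error under a diagonal dominance condition. Let $\pi^\omega$ be obtained by using the Huber function of width $\omega$, whose derivative is $t/\max\{|t|,\omega\}$. Put $\vartheta=\sqrt{M_0}+2\lambda S$ and $\kappa=2+\vartheta^2/m$.

\begin{cor}
For every $\lambda>0$, all data $y$ and all $\omega\le\kappa^{-C}/\vartheta$, we have $\max_i\sfW_1(\pi_i,\pi_i^\omega)\le\kappa^C\sqrt{\omega/\vartheta}$.
\end{cor}

\begin{proof}
Let $u=(H^\top(Hx-y))_j$, so that $|\partial_jU^\omega-u|\le\lambda S$. Integration by parts under $\pi^\omega$ gives $\E[u\,\partial_jU^\omega]\le M_0$. Hence $\|u\|_{L^2}\le\sqrt{M_0}+\lambda S$ and $\E|\partial_jU^\omega|\le\vartheta$. Rescale so that $\vartheta=1$. Then $\pi=\pi^0$ and all $\pi^\omega$ are $\kappa$-conditioned.

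Under $\pi^\omega$ the density of $X_j-X_l$ is at most $\|\partial_j\pi^\omega\|_1/2\le1/2$. The score error at $j$ is at most $\lambda\sum_l\mathbf 1\{|x_j-x_l|\le\omega\}$, so $\varepsilon\le\sqrt\omega$. The largest coordinate difference between the means of $\pi^\omega$ and $\pi$ is continuous in $\omega$ and vanishes at $0$. As long as it is at most $1$, we have $\beta\le C\sqrt\kappa$, and Theorem~\ref{thm:main} bounds both this difference and $\sfW_1$ by $\kappa^C\sqrt\omega$. In the stated range this is less than $1$, so the difference never reaches $1$.
\end{proof}

\section{Conclusion}

For graphical models with convex factors, a bound on the covariance is necessary and sufficient for dimension-independent control of marginals by local score errors. Pointwise curvature plays no role.

The exponents that the proof gives are far from optimal, and we do not know whether Theorem~\ref{thm:decay} holds with an exponential rate. It would also be useful to have conditions on the factors, weaker than strong convexity, that force a bounded covariance.

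\appendix
\renewcommand{\thesection}{S\arabic{section}}
\numberwithin{equation}{section}
\numberwithin{lem}{section}

\section{Auxiliary facts about log-concave densities}

Let $f$ be a log-concave density on $\mR^n$ with covariance $\Sigma_f$. We use the following published results, in which $C$ is universal.
\begin{itemize}
\item[(F1)] Marginals of $f$ are log-concave. If $n=1$, then $\mP(|X-\E X|>t\sqrt{\Var X})\le e^{1-t}$ \cite{LV}.
\item[(F2)] $\Var_fg\le C\min\{\tr\Sigma_f,\ \|\Sigma_f\|\log(2n)\}\,\E_f\|\nabla g\|^2$, and $\E_f|g-\E_fg|\le C(\tr\Sigma_f)^{1/2}\,\E_f\|\nabla g\|$ \cite{KLS,Kl}.
\item[(F3)] If $f$ is centered and $\Sigma_f=I$, then on the ball $\|x\|\le1/9$ we have $f\ge2^{-8n}$ and $|\log f-\log f(0)|\le n$ \cite[Theorem 5.14]{LV}. Also $f(x)\le C_ne^{-\|x\|/C_n}$ everywhere, with $C_n$ depending only on $n$.
\item[(F4)] $\sup f\le e^{n-\mathsf h(f)}$, where $\mathsf h$ is differential entropy \cite{BoM}.
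\item[(F5)] Suppose that for every $1$-Lipschitz $g$ there is $m_g$ with $\mP_f(|g-m_g|\ge u)\le16e^{-u^2/K}$ for all $u>0$. Then $f$, and hence each of its marginals, satisfies a logarithmic Sobolev inequality with constant $CK$ \cite{Mi}. Each of them therefore satisfies $\sfW_2^2\le CK\cdot\KL$ \cite{OV}.
\item[(F6)] Let $f(E)>0$, and let $T$ be the Brenier map from $f(\cdot\,|E)$ to $f$. The image of $f(\cdot\,|E)$ under $T_s=(1-s)\mathrm{id}+sT$ has density at most $f(E)^{-(1-s)}f$. This follows from the Jacobian equation of \cite{Mc}, because $\det\nabla T_s\ge(\det\nabla T)^s$ and $f(T_sx)\ge f(x)^{1-s}f(Tx)^s$.
\end{itemize}
We also use Davydov's inequality \cite{Da}. If $F$ and $G$ are measurable with respect to $\sigma$-fields with mixing coefficient $\alpha$, then $|\Cov(F,G)|\le C\alpha^{1/2}\min\{\|F\|_4\|G\|_4,\|F\|_2\|G\|_\infty\}$.

Since $f$ is unimodal on every line,
\begin{equation}\label{eq:unimodal}
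 \|\partial_jf\|_1=2\int\sup_{x_j}f(x)\dd x_{-j}.
\end{equation}

\begin{lem}\label{lem:bv}
If $\max_j\|\partial_jf\|_1\le P$, then \textup{(a)} $\sup f\le(eP)^n$ and \textup{(b)} $\Sigma_f\succeq(3nP^2)^{-1}I$. Conversely, \textup{(c)} if $\Sigma_f\succeq\lambda I$, then $\|\partial_jf\|_1\le C_n\lambda^{-1/2}$.
\end{lem}

\begin{proof}
(a) By Jensen's inequality and \eqref{eq:unimodal},
\[
 \mathsf h(X_j|X_{-j})\ge-\E\log\sup_{x_j}f(x_j|X_{-j})\ge-\log P .
\]
The chain rule gives $\mathsf h(f)\ge\sum_j\mathsf h(X_j|X_{-j})$. Now apply (F4).

(b) For a unit vector $\theta$, the density of $\theta\cdot X$ has total variation at most $\sqrt nP$, so it is bounded by $\sqrt nP/2$. A density bounded by $K$ has variance at least $1/(12K^2)$.

(c) In isotropic position, (F3) and \eqref{eq:unimodal} bound the derivative in every unit direction. The change of variables sends the $j$th basis vector to a vector of length at most $\lambda^{-1/2}$.
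\end{proof}

\section{Proofs of the a priori estimates}\label{app:apriori}

A clique has at most $S+1$ vertices, and a vertex belongs to at most $2^S$ cliques.

\begin{proof}[Proof of Lemma~\ref{lem:form}]
By Lemma~\ref{lem:bv}(b), the covariance of $\pi_{\mcN(j)}$ is at least $I/(3S+3)$. By (F3), the convex function $-\log\pi_{\mcN(j)}$ has oscillation at most $C$ on a cube $[-2\rho,2\rho]^{\mcN(j)}$, where $\rho=\rho(S)$. Hence $|\partial_jU|\le C$ when $\|x_{\mcN(j)}\|_\infty\le\rho$.

Let $D_c$ be $U_c$ minus a supporting affine function at $0$. This gives the stated decomposition with $D_c\ge0$. The vector $\xi$ is a subgradient of $U+M\|x\|^2/2$ at $0$, so $\|\xi\|_\infty\le C$. If $x$ is supported on $c$ and $\|x\|_\infty\le\rho$, then
\[
 D_c(x_c)\le U(x)-U(0)-\xi\cdot x+M\|x\|^2/2\le C\kappa.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tame}]
(a) By convexity it suffices to check the corners $u\in\{\pm e^{-3k}\}^c$. The laws of $X_c$ and $X_c+u$ differ in total variation by at most $|c|Pe^{-3k}$, and $\mP(D_c(X_c)>e^{3k})\le Pe^{-3k}$. Take a union bound over the at most $Ce^k$ pairs $(c,u)$.

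(b) Put $\zeta=e^{-3k}$ and define
\[
 t_j=\min\Big\{1,\ \frac\zeta\rho\Big[\Big(1+\frac\rho{4R}\Big)^{\dist(j,A)}-1\Big]\Big\},\qquad z_j=(1-t_j)x_j .
\]
Then $t_j=0$ on $A$. Also $t_j=1$ once $\dist(j,A)\ge Ck^3$, and in particular at distance $L-1$ or more.

Fix a clique $c$ and let $t=\min_{j\in c}t_j$. If $t=1$, then $z_c=0$ and the claim follows from Lemma~\ref{lem:form}. Otherwise $c\subseteq A^{(L)}$, and $0\le t_j-t\le(\rho t+\zeta)/(4R)$ for $j\in c$. For $\|u\|_\infty\le\zeta/2$ we get
\[
 \|z_c+u-(1-t)x_c\|_\infty\le\tfrac14(\rho t+\zeta)+\tfrac12\zeta\le(1-t)\zeta+t\rho .
\]
So $z_c+u=(1-t)(x_c+u')+tu''$ with $\|u'\|_\infty\le\zeta$ and $\|u''\|_\infty\le\rho$. Convexity gives $D_c(z_c+u)\le\max\{e^{3k},C\kappa\}=e^{3k}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:virial}]
Both cases follow from one computation. Let $z\in\mR^d$, and let $q\propto e^{g-U(\cdot,\,z_{\Lambda^c})}$ on $\prod_{j\in\Lambda}[-R_j,R_j]$, where $R_j\ge\max\{1,|z_j|\}$ and $\E_q|\partial_jg|\le1$. Take weights $w_j\in(0,1]$ with $w_i=1$, and put $w_c=\max_{j\in c}w_j$. Suppose that the cliques meeting $\Lambda$ are divided into two types, with those containing $i$ of the first type:
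\begin{itemize}
\item[(I)] $c\subseteq\Lambda$, $z_c=0$, and $(w_c-w_j)R_j\le\rho w_c/2$ for all $j\in c$;
\item[(II)] $w$ is constant on $c$.
\end{itemize}
Let $e_j^\pm$ be the density of $X_j$ at $\pm R_j$. Integration by parts in $x_j$ gives
\begin{equation}\label{eq:ibp}
 \E_q[(X_j-z_j)\partial_jU]+(R_j-z_j)e_j^++(R_j+z_j)e_j^-=1+\E_q[(X_j-z_j)\partial_jg].
\end{equation}
Evaluating the tangent plane of $D_c$ at the point $\rho\sign\nabla D_c(x_c)$ shows that, almost everywhere,
\[
 x_c\cdot\nabla D_c\ge D_c+\rho\|\nabla D_c\|_1-C\kappa .
\]
It follows that
\[
 \sum_{j\in c\cap\Lambda}w_j(x_j-z_j)\partial_jD_c\ge
 \begin{cases}w_c\big(D_c+\frac\rho2\|\nabla D_c\|_1-C\kappa\big)&\text{for type (I)},\\ -w_cD_c(z_c)&\text{for type (II)}.\end{cases}
\]
For type (II) we used convexity in the free variables and $D_c\ge0$. The remaining part of $\partial_jU$ is $\xi_j-Mx_j$, which contributes at most $C\kappa R_j^2$ in absolute value to \eqref{eq:ibp}.

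Multiply \eqref{eq:ibp} by $w_j$, sum over $j\in\Lambda$, and drop the nonnegative terms that do not involve $i$. Since $\|\partial_iq\|_1\le\E_q|\partial_iU|+1+e_i^++e_i^-$, we obtain
\begin{equation}\label{eq:virial}
 \|\partial_iq\|_1+\sum_{c\ni i}\E_qD_c\le C\kappa\sum_{j\in\Lambda}w_jR_j^2+C\sum_{c\text{ of type (II)}}w_cD_c(z_c).
\end{equation}

(a) Take $\Lambda=J^{(r)}$, $g=0$ and $R_j=R$. Let $z$ be given by Lemma~\ref{lem:tame}(b) for $A=\Lambda^{(1)}\setminus\Lambda$, with $z=0$ if $A$ is empty. Since $r\ge4L$, the ball $\{i\}^{(L+1)}$ lies in $\Lambda$ and $z$ vanishes on it. Put
\[
 w_j=\exp\big(-\rho\min\{\dist(i,j),L\}/(2R)\big).
\]
Cliques meeting $\{i\}^{(L)}$ are of type (I). The others are of type (II), with $w_c=e^{-\rho k^2/2}\le e^{-4k}$. So the last sum in \eqref{eq:virial} is at most $C$, and the first is at most $k^C$ by polynomial growth.

(b) Take $\Lambda=[d]$, $z=0$, $R_j=R+\dist(j,B)^{1/2}$ and $w_j=(1+\dist(i,j)/k^3)^{-\nu-3}$. For a clique at distance $t$ from $i$,
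\[
 \frac{(w_c-w_j)R_j}{w_c}\le\frac{(\nu+3)(k^2+\sqrt{t+1})}{k^3+t}\le\frac Ck,
\]
so every clique is of type (I). Finally,
\[
 \sum_jw_jR_j^2\le\sum_{t\ge0}2(1+St^\nu)(R^2+t)(1+t/k^3)^{-\nu-3}\le k^C.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:decay}}\label{app:decay}

\begin{proof}[Proof of Lemma~\ref{lem:denoise}]
Fix $\tau>0$ with $S(2\tau)^{1/(1+2^\nu S)}\le e^{-4}$.

\medskip\noindent\textbf{I. A percolation bound.}
Given $y$, call $j\in B^\circ$ \emph{flat} if the cube $y_{\mcN(j)}+[-\eta,\eta]^{\mcN(j)}$ lies in $Q_{\mcN(j)}$ and, within this cube, changing $x_j$ changes $U$ by at most $\tau$. Declare every non-flat site of $B^\circ$ \emph{open}. Declare each flat site open independently, with probability $1-e^{-\tau}\le\tau$.

Condition on $Y=y$ and on $X_{B\setminus B^\circ}$. For either prior, $q$ or $\mu_B$, the field $X_{B^\circ}$ then has density proportional to $e^{-U}\mathbf 1_Q$ times the product of the noise likelihoods. This is a Markov field. At a flat site, the conditional law of $X_j$ given all other variables is at least $e^{-\tau}$ times the law of $y_j-Z_j$. By averaging, the same holds given any subset of them.

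Couple two such fields with arbitrary values on $B\setminus B^\circ$ as in \cite{BM}. Count the sites of $B\setminus B^\circ$ as disagreements. While some unrevealed site is adjacent to a disagreement, reveal it in both fields, using the common part of the two conditional laws if the site is not open. When the procedure stops, the unrevealed sites have only agreeing revealed neighbors, so they can be coupled identically.

A disagreement in $A$ therefore requires an open path from $A$ to a neighbor of $B\setminus B^\circ$. Since $A^{(k)}\subseteq B^\circ$, the following event occurs:
\[
 \mathcal O=\{\text{some self-avoiding path of $k$ open sites starts in }A\}.
\]
Now $q_A$ and $q\sfK$ are the averages of the two posteriors of $X_A$ over $Y=X+Z$ with $X\sim q$. As $q\le2q_0$, we get $\TV(q\sfK,q_A)\le2\,\mP(\mathcal O)$, where from now on $X\sim q_0$.

\medskip\noindent\textbf{II. Non-flat sites are sparse.}
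By Lemma~\ref{lem:bv}(a), every marginal of $q_0$ on $n$ sites has density at most $(eP)^n$. For $j\in B^\circ$, let $W_j=-\log(q_0)_{\mcN(j)}$. This function is convex and at least $-k$. By compatibility, it has the same increments in $x_j$ as $U$. The set $K_j=\{W_j\le4k\}\subseteq Q_{\mcN(j)}$ is convex, and
\begin{equation}\label{eq:verybad}
 \mP(X_{\mcN(j)}\notin K_j)\le(2R)^{S+1}e^{-4k}.
\end{equation}
For $\zeta>0$, let $\Gamma_j$ be the set of $x\in K_j$ for which $x+[-4\zeta,4\zeta]^{\mcN(j)}\not\subseteq K_j$. Surface area is monotone under inclusion of convex sets, so $\Gamma_j$ has volume at most $C\zeta R^S$. Choose $\zeta=k^{-C}$ so that this volume times $(eP)^{S+1}$ is at most $\tau$. For any set $I$ of sites with disjoint neighborhoods, the density bound then gives
\begin{equation}\label{eq:peierls}
 \mP(X_{\mcN(j)}\in\Gamma_j\text{ for all }j\in I)\le\tau^{|I|}.
\end{equation}
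If $X_{\mcN(j)}\in K_j\setminus\Gamma_j$, then $W_j$ oscillates by at most $5k$ on the cube of half-width $4\zeta$ about this point. By convexity, $|\partial_jW_j|\le5k/(2\zeta)$ on the concentric cube of half-width $2\zeta$. Choose $C_1$ so that $\eta\le\tau\zeta/(5k)$. Since $\|Y-X\|_\infty\le\eta$, the site $j$ is then flat.

\medskip\noindent\textbf{III. Counting paths.}
There are at most $e^kS^k$ paths of $k$ sites starting in $A$. Each self-avoiding one contains $n\ge k/(1+2^\nu S)$ sites with disjoint neighborhoods. Outside the events in \eqref{eq:verybad}, an open site either has $X_{\mcN(j)}\in\Gamma_j$ or was opened by its independent coin. By \eqref{eq:peierls}, this happens at all $n$ sites with probability at most $(2\tau)^n$. Hence
\[
 \mP(\mathcal O)\le e^k(2R)^{S+1}e^{-4k}+e^ke^{-4k}\le\tfrac12e^{-2k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:warm}]
We first show that, for $A\subseteq B\subseteq B_*$ and any density $q'$ on $Q_B$,
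\begin{equation}\label{eq:chi}
 \chi^2(q'\sfK\|\mu_A)\le(1-k^{-C})\,\chi^2(q'\|\mu_B).
\end{equation}
For bounded $g$, put $G(x)=\E g(x+Z)$. The coordinates of the score of $Z$ are independent and centered, with variance at most $C/\sigma^2$. Bessel's inequality gives $\|\nabla G(x)\|^2\le C\sigma^{-2}\Var g(x+Z)$. By (F2), the Poincar\'e constant of $\mu_B$ is at most $C\kappa k$. So for $X\sim\mu_B$,
\[
 \Var G(X)\le k^C\big(\Var g(X+Z)-\Var G(X)\big).
\]
Therefore
\[
 (\E_{q'}G-\E_{\mu_B}G)^2\le\chi^2(q'\|\mu_B)\Var G(X)\le(1-k^{-C})\,\chi^2(q'\|\mu_B)\Var g(X+Z).
\]
Taking the supremum over $g$ shows that adding noise contracts $\chi^2$ by this factor. Denoising does not increase $\chi^2$, which proves \eqref{eq:chi}.

Let $n=\lceil(h+5k)k^C\rceil$, with $C$ as in \eqref{eq:chi}, and let $B_l=J^{(l(k+1))}$. The assumption on $t$ ensures $B_n\subseteq J^{(t)}$. Normalizing $\min\{q_{B_n},e^h\mu_{B_n}\}$ gives a density $q'\le2e^h\mu_{B_n}$ within total variation $\epsilon$ of $q_{B_n}$. Apply to $q'$ the kernels from $B_l$ to $B_{l-1}$, for $l=n,\dots,1$. By Lemma~\ref{lem:denoise} for the regular densities $q_{B_l}$, the result is within $\epsilon+ne^{-2k}$ of $q_J$. By \eqref{eq:chi}, its $\chi^2$-divergence from $\mu_J$ is at most $2e^{-5k}$, so it is within $e^{-2k}$ of $\mu_J$.
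\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
Center $\pi$ and let $k=\lceil r^a\rceil$. Let $t=k^C$ be a radius allowed by Lemma~\ref{lem:warm} for $h=\log2$. If $a$ is small and $r$ is in the stated range, then $t\le r$, $k\ge\kappa^C$, and $B_*=J^{(t)}$ is small. Let $\pi^Q$ be $\pi$ conditioned on $X_{B_*}\in Q_{B_*}$.

Replacing $E$ by its complement if necessary, assume that $\pi^Q(E)\ge1/2$. The law $q$ of $X_{B_*}$ under $\pi^Q(\cdot\,|E)$ is compatible and at most $2\mu$. So it is regular and $(\log2,0)$-dominated, and Lemma~\ref{lem:warm} gives $|\pi^Q(F|E)-\pi^Q(F)|\le k^Ce^{-2k}$. By \eqref{eq:tail}, $\alpha_J(r)\le k^Ce^{-2k}+3e^{-9k}\le e^{-k}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:bdry}}\label{app:bdry}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
(a) Let $\|\theta\|_\infty,t\le\theta_0$. Put $f_l(x_l)=\theta_lx_l-t\mathbf 1_{l\in B}\,x_l^2/2$, and let $\pi^s\propto\exp(s\sum_lf_l)\,\pi$ for $s\in[0,1]$, with mean $\bar x^s$ and covariance $\Sigma^s$. Consider the largest interval starting at $0$ on which $\pi^s$ is defined and
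\begin{equation}\label{eq:boot}
 \|\bar x^s\|_\infty\le1,\qquad\max_i\sum_j|\Sigma^s_{ij}-\Sigma_{ij}|\le\frac1{6S+6}.
\end{equation}
On this interval $\Sigma^s\preceq2\kappa I$, and the covariance of $\pi^s_{\mcN(j)}$ is at least $I/(6S+6)$. By Lemma~\ref{lem:bv}(c), $\pi^s$ is $C\kappa$-conditioned after rescaling by a constant. So Theorem~\ref{thm:decay} applies to it.

With $\mathsf c_s$ denoting the third joint cumulant,
\[
 \frac{\mathrm d}{\mathrm ds}\bar x_i^s=\sum_l\Cov_s(X_i,f_l),\qquad
 \frac{\mathrm d}{\mathrm ds}\Sigma^s_{ij}=\sum_l\mathsf c_s(X_i,X_j,f_l).
\]
If $\{i,j,l\}$ has diameter $u$, one of the three sites is at distance at least $u/2$ from the other two. The cumulant is the covariance of the variable at that site with the product of the other two centered variables. By (F1) and \eqref{eq:boot}, $\|X_i\|_8\le C\sqrt\kappa$ and $\|f_l\|_8\le C\theta_0\kappa$.

For fixed $i$, at most $(1+Su^\nu)^2$ pairs $(j,l)$ give diameter $u$. Davydov's inequality and Theorem~\ref{thm:decay} now yield
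\[
 \Big|\frac{\mathrm d}{\mathrm ds}\bar x_i^s\Big|+\sum_j\Big|\frac{\mathrm d}{\mathrm ds}\Sigma^s_{ij}\Big|\le\theta_0\kappa^C .
\]
For $\theta_0=\kappa^{-C}$ with a large enough exponent, \eqref{eq:boot} therefore holds on the interval with both right-hand sides halved.

The logarithm of the normalizing constant has bounded derivative on the interval, so by Fatou's lemma $\pi^s$ is defined at the endpoint. Log-concave densities have exponential tails, so $\pi^s$ is also defined slightly beyond it, with continuous moments. Hence the interval is $[0,1]$.

(b) Let $X\sim\pi_{B_*}$ and $Y_t=tX+\mathsf B_t$, where $\mathsf B$ is an independent Brownian motion. The law of $X$ given $(Y_u)_{u\le t}$ is proportional to $\exp(Y_t\cdot x-t\|x\|^2/2)\,\pi_{B_*}(x)$. Put $T=k^{-4}$, and let $\tau$ be the first time at which $\|Y_t\|_\infty\ge1/k$. By (a), the posterior covariance is at most $2\kappa I$ for $t\le T\wedge\tau$.

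For $1$-Lipschitz $g$, the continuous martingale $G_t=\E[g(X)\,|\,(Y_u)_{u\le t}]$ has quadratic variation $\int_0^t\|\Cov_u(g(X),X)\|^2\dd u$ \cite{El}. By Cauchy--Schwarz and (F2), the integrand is at most $2\kappa\cdot C\kappa k\le k^4$ up to time $T\wedge\tau$. Hence
\[
 \mP(|G_{T\wedge\tau}-G_0|\ge u)\le2e^{-u^2/2}.
\]
The posterior at time $T$ is $T$-strongly log-concave, so $\mP(|g(X)-G_T|\ge u)\le2e^{-Tu^2/2}$.

If $X\in Q_{B_*}$, then $T\|X\|_\infty\le k^{-2}$. Consequently $\mP(\tau\le T\,|\,X)\le4e^{k-k^2/8}\le1/2$. Combining these bounds with $\pi_{B_*}(Q_{B_*})\ge1/2$ gives
\[
 \mu(|g-G_0|\ge2u)\le4\,\mP\big(|g(X)-G_0|\ge2u,\ \tau>T\big)\le16e^{-Tu^2/2}.
\]
Now apply (F5) to $\mu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cold}]
Fix a Borel set $F\subseteq\mR^B$ and put $G(x)=\mP(x+Z\in F)$.

\medskip\noindent\textbf{I. Shifting the noise.}
We claim that
\begin{equation}\label{eq:shift}
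 G(x)\ge e^{-2k},\quad\|v\|_\infty\le\eta/4\qquad\Longrightarrow\qquad G(x+v)\ge\tfrac14\exp\big(-4k-\|v\|^2/\sigma^2\big).
\end{equation}
Let $\gamma_x=N(x,\sigma^2I)$ and $O=[-\eta/4,\eta/4]^B$. Then $\gamma_0(O^c)\le2e^{k-k^2/32}\le e^{-3k}$. On $2O$ the density of $Z$ is at least that of $\gamma_0$, so the two laws are within $e^{-3k}$ in total variation. Thus $F'=F\cap(x+O)$ satisfies $\gamma_x(F')\ge e^{-2k}/2$.

By Cauchy--Schwarz, $\gamma_x(F')^2\le e^{\|v\|^2/\sigma^2}\gamma_{x+v}(F')$. Since $F'\subseteq x+v+2O$, we also have $\gamma_{x+v}(F')\le G(x+v)$. This proves \eqref{eq:shift}.

\medskip\noindent\textbf{II. Moving a rare set toward the bulk.}
Let $K=Ck^4$ be the constant in Lemma~\ref{lem:tilt}(b). Choose $s=k^{-C}\le\min\{\eta/(8R),\sigma^2/(8K)\}$, and put $h'=(1-s/2)h$. We show that
\begin{equation}\label{eq:dom}
 \E_qG\le e^{h'}\E_{\mu_B}G+\epsilon+2e^{-2k}.
\end{equation}
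Let $E=\{x\in Q_B:G(x)\ge e^{-2k}\}$ and $H=h+2k$. Since $\E_qG\le e^{-2k}+e^h\mu_B(E)+\epsilon$, we may assume that $\mu_B(E)\ge e^{-H}$.

Let $T$ be the Brenier map from $\mu_B(\cdot\,|E)$ to $\mu_B$. Its quadratic cost is at most $KH$, so $\|Tx-x\|^2\le2KH$ on at least half of $E$, as measured by $\mu_B(\cdot\,|E)$. Also $s\|Tx-x\|_\infty\le2sR\le\eta/4$. By \eqref{eq:shift}, $T_s$ maps this half into
\[
 E'=\big\{G\ge\tfrac14\exp(-4k-sH/4)\big\}.
\]
By (F6), $1/2\le e^{(1-s)H}\mu_B(E')$. Therefore
\[
 \E_{\mu_B}G\ge\tfrac18\exp\big(-4k-(1-3s/4)H\big)\ge\exp\big(-7k-(1-3s/4)h\big)\ge e^{-h'},
\]
where the last step uses $h\ge28k/s$. In this case the right-hand side of \eqref{eq:dom} exceeds $1$, so \eqref{eq:dom} holds again.

\medskip\noindent\textbf{III. Denoising.}
Inequality \eqref{eq:dom} compares the two laws of $Y$ on every Borel set. By the layer-cake formula it extends to functions with values in $[0,1]$, so it is preserved by any Markov kernel. Hence $q\sfK$ is $(h',\epsilon+2e^{-2k})$-dominated, and Lemma~\ref{lem:denoise} finishes the proof.
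\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bdry}]
The exponents in $P$, $\eta$, $s$ and Lemma~\ref{lem:warm} do not depend on $b$. We choose $b\ge5$ below, and then take $k$ large enough that $B_*=J^{(2r)}$ is small. Let $q$ be the marginal of $\pi^{J^{(r)},x}$ on $J^{(r/2)}$. It is compatible and log-concave, so it is regular by Lemma~\ref{lem:virial}(a).

\medskip\noindent\textbf{I. A crude domination.}
Put $B=J^{(r/4)}$ and $n=|B_*|$. By Lemma~\ref{lem:tame}(a), $X\sim q$ is tame on $B^{(L)}$ except with probability $k^Ce^{-2k}$. For such $X$, take $z$ from Lemma~\ref{lem:tame}(b). Then $z_B=X_B$ and $z$ is supported in $B_*^\circ$.

Let $u$ be supported in $B_*\setminus B$, with $\|u\|_\infty\le e^{-3k}/2$. The Markov property and Lemma~\ref{lem:form} give
\[
 \frac{\pi_{B_*}(z+u)}{\pi_{B_*}(u)}=e^{U(u)-U(z+u)}\ge\exp(-Ce^{4k}).
\]
The covariance of $\pi_{B_*}$ lies between $I/(3n)$ and $\kappa I$, and $\sqrt{3n}\,\|u\|\le1/9$. So (F3) gives $\pi_{B_*}(u)\ge2^{-8n}\kappa^{-n/2}$. The set of such $u$ with $z+u\in Q_{B_*}$ has volume at least $(e^{-3k}/2)^n$, and $\mu\ge\pi_{B_*}$ on $Q_{B_*}$. Integrating over $u$, we find
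\[
 \mu_B(X_B)\ge\exp(-Ce^{4k}).
\]
On the other hand, $q_B\le(eP)^n$ by Lemma~\ref{lem:bv}(a). Hence $q_B$ is $(e^{5k},k^Ce^{-2k})$-dominated.

\medskip\noindent\textbf{II. Contraction.}
Apply Lemma~\ref{lem:cold} repeatedly, lowering the radius by $k+1$ each time. After at most $10k/s+1$ steps, the current marginal of $q$ is $(28k/s,\,k^Ce^{-2k})$-dominated. Choose $b$ so that the remaining radius is large enough for Lemma~\ref{lem:warm} with $h=28k/s$. Then $\TV(q_J,\mu_J)\le k^Ce^{-2k}$. Since $\TV(\mu_J,\pi_J)\le e^{-9k}$, the theorem follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Center $\pi$ and put $g=\log(\pi'/\pi)$. Replacing $\kappa$ by $\kappa\beta|J|$, we may assume that $\beta,|J|\le\kappa$. Let $\phi$ be a measurable function of $x_J$ with $|\phi|\le1+\|x_J\|$. We must show that $|\E_{\pi'}\phi-\E_\pi\phi|\le\kappa^C\varepsilon$.

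Both $\|\phi\|_{L^2(\pi')}$ and $\|\phi\|_{L^7(\pi)}$ are at most $\kappa^C$. So it suffices to treat $0<\varepsilon\le\kappa^{-C_2}$, for a constant $C_2$ of our choice. Set
\[
 k=\lceil\varepsilon^{-\gamma}\rceil,\qquad r=k^b,\qquad B_*=J^{(4r)} .
\]
The exponents in the factors $k^C$ below do not depend on $\gamma$, $p$ or $C_2$. We fix $\gamma>0$ in terms of them at the end of Step IV, and then choose $p$ and $C_2$. For large $C_2$ we have $k\ge\kappa^C$, $e^{-k}\le\varepsilon^2\le1/4$ and $|B_*|\le k^C\le e^k$.

\medskip\noindent\textbf{I. Truncation.}
Let $\Omega=\Omega_{B_*}$ be the box in Lemma~\ref{lem:virial}(b), with half-widths $R_j$. Since $\beta\le k\le R_j^{1/2}$, Markov's inequality gives
\[
 \pi'(\Omega^c)\le\sum_jR_j^{-p/2}\le|B_*|\sum_{t\ge0}(1+St^\nu)(k^2+\sqrt t)^{-p/2}\le k^{C-p}\le\varepsilon^4
\]
for large $p$. Let $q=\pi'(\cdot\,|\Omega)$, so that $\|\partial_jg\|_{L^2(q)}\le2\varepsilon\le1$. By Cauchy--Schwarz and \eqref{eq:tail},
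\[
 |\E_{\pi'}\phi-\E_q\phi|+|\E_\pi\phi-\E_\mu\phi|\le\kappa^C\varepsilon .
\]
It remains to compare $q$ with $\mu$. By Lemmas~\ref{lem:virial}(b) and \ref{lem:tame}(a),
\begin{equation}\label{eq:qtame}
 q(X\text{ is not tame on }B_*)\le e^{-k}.
\end{equation}

\medskip\noindent\textbf{II. A bound with a polynomial loss in $k$.}
Let $\Lambda\subseteq B_*$. The conditional law of $q$ on $\Lambda$, given the other variables $x$, is $f\,\pi^{\Lambda,x}$ with $f\propto e^g$. By the $L^1$ inequality in (F2),
\[
 \TV(f\pi^{\Lambda,x},\pi^{\Lambda,x})\le CR|\Lambda|^{1/2}\,\E_q\big[\|\nabla_\Lambda g\|\,\big|\,x_{\Lambda^c}\big],
\]
and the $q$-average of the right-hand side is at most $k^C\varepsilon$.

Take $J_1=J^{(r+1)}$ and $\Lambda=J_1^{(r)}$, and note that $J_1^{(2r)}\subseteq B_*$. Theorem~\ref{thm:bdry} for $J_1$, together with \eqref{eq:qtame} and \eqref{eq:tail}, gives
\begin{equation}\label{eq:lossy}
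 \TV(q_{J_1},\mu_{J_1})\le k^C\varepsilon+3e^{-k}\le k^C\varepsilon .
\end{equation}

\medskip\noindent\textbf{III. Telescoping.}
We now remove the factor $k^C$. For $0\le t\le r$, let $\Pi_t$ be the operator that averages the variables in $J^{(t)}$ against $\pi^{J^{(t)},x}$. Under $\mu$, this is conditional expectation given the remaining variables. Define
\[
 \phi_{-1}=\phi-\E_\mu\phi,\qquad\phi_t=\Pi_t\phi_{-1},\qquad\psi_t=\phi_{t-1}-\phi_t .
\]
Then $\Pi_t\psi_t=0$, and
\begin{equation}\label{eq:tele}
 \E_q\phi-\E_\mu\phi=\sum_{t=0}^r\E_q\psi_t+\E_q\phi_r .
\end{equation}
On $Q_J$ we have $|\phi|\le k^3$. So Theorem~\ref{thm:bdry} for $J$ and \eqref{eq:qtame} give $|\E_q\phi_r|\le k^Ce^{-k}\le k^C\varepsilon^2$.

Fix $t$, put $\Lambda=J^{(t)}$, and let $f$ be as in Step II. Put $T_t=\Pi_t\|x_\Lambda\|^2$. Since $\Pi_tf=1$, the first inequality in (F2) gives
\[
 \Pi_t(\sqrt f-1)^2\le2\big(1-(\Pi_t\sqrt f)^2\big)\le C\,T_t\,\Pi_t\big(f\|\nabla_\Lambda g\|^2\big).
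\]
Write $\Pi_t(f\psi_t)=\Pi_t\big[(\sqrt f-1)(\sqrt f+1)\psi_t\big]$. Applying Cauchy--Schwarz, first under $\Pi_t$ and then under $q$, we obtain
\begin{equation}\label{eq:incr}
 |\E_q\psi_t|\le C\varepsilon\,|J^{(t)}|^{1/2}\,(\E_qH_t)^{1/2},\qquad H_t=T_t\,\big(\psi_t^2+\Pi_t\psi_t^2\big).
\end{equation}

\medskip\noindent\textbf{IV. Summation.}
The function $H_t$ depends only on $x_{J_1}$ and is bounded by $k^C$ on $Q_{J_1}$. By \eqref{eq:lossy}, $\E_qH_t\le\E_\mu H_t+k^C\varepsilon$. With norms taken under $\mu$,
\[
 \E_\mu H_t=2\,\E_\mu[T_t\psi_t^2]\le2\|T_t\|_2\|\psi_t\|_4^2\le C\kappa\,|J^{(t)}|\,\|\psi_t\|_4^2 .
\]
By \eqref{eq:tail}, the mixing coefficient of $\mu$ between $J$ and the complement of $J^{(t)}$ is at most $\alpha_J(t)+3e^{-9k}$. Davydov's inequality gives
\[
 \|\phi_t\|_1=\Cov_\mu(\phi,\sign\phi_t)\le\kappa^C\big(\alpha_J(t)+3e^{-9k}\big)^{1/2}.
\]
Also $\|\phi_t\|_7\le\kappa^C$ and $\|\phi_t\|_4^4\le\|\phi_t\|_1^{1/2}\|\phi_t\|_7^{7/2}$. With the convention $\alpha_J(-1)=1$, it follows that
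\[
 \E_qH_t\le\kappa^C|J^{(t)}|\,\alpha_J(t-1)^{1/8}+k^C\varepsilon .
\]
Substituting into \eqref{eq:incr} and \eqref{eq:tele} yields
\[
 |\E_q\phi-\E_\mu\phi|\le\kappa^C\varepsilon\sum_{t\ge0}(1+t)^\nu\alpha_J(t-1)^{1/16}+k^C\varepsilon^{3/2}.
\]
By Theorem~\ref{thm:decay}, the sum is at most $\kappa^C$. Finally, choose $\gamma=1/(2C)$, where $C$ is the exponent of $k$ in the last term. That term is then at most $2^C\varepsilon$, and \eqref{eq:main} follows.
\end{proof}

\end{document}
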